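# Nearest Shrunken Centroids Are Minimax up to Constants for Arbitrary Pathway Structure under Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene pathways are believed to make phenotypes easier to classify. We determine by how much, for Gaussian classes with equal priors, $n$ training samples per class and a known common covariance.

For two classes, let the centroid difference range over an arbitrary compact set. We define an effective Mahalanobis distance $\Delta(n)$ through a quadratic program in the pairwise inner products of the set. The minimax error is at least $\bar\Phi(C\Delta(n))$. Provided $n\Delta(cn)^2\ge C$, a Nearest Shrunken Centroids rule with a convex penalty built from the set has error at most $\bar\Phi(c\Delta(cn))$. The constants are universal.

We then treat $M$ classes with identity covariance, each altering $s$ of $K$ arbitrarily overlapping pathways. For a target error of at most $1/8$, and $M$ at most exponential in the number of genes that $s$ pathways can cover, we find the necessary and sufficient class separation up to universal constants. Up to a factor $\log(eK)$, it depends on the pathways only through one maximum coverage number. The optimal penalty need not be efficiently computable, but a polynomial-time rule attains this separation up to logarithmic factors.

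## 1 Introduction

Expression studies measure thousands of genes on comparatively few samples. A classifier that uses every gene accumulates noise and can be as poor as random guessing (Bickel and Levina 2004; Fan and Fan 2008). Nearest Shrunken Centroids (NSC) counters this by soft thresholding the centroids (Tibshirani, Hastie, Narasimhan and Chu 2002). Yang, Han, Irizarry and Liu (2014) proposed group NSC (gNSC), which thresholds whole pathways. They bounded its excess error for two classes and disjoint groups, assuming that each active group carries a signal bounded away from zero. Their data, however, had 24 classes and 4,005 overlapping pathways, and they handled the overlap by copying 10,990 genes into 88,396 columns.

Two questions remain. How much can a given collection of pathways help *any* classifier? And is shrinking the centroids the right way to use it?

Limits of classification are known for particular structures. Hall and Pham (2010) proved optimality properties of centroid classifiers. Jin (2009) and Ingster, Pouet and Tsybakov (2009) found classification boundaries under unstructured sparsity, and Pavlenko, Stepanova and Thompson (2022) treated disjoint blocks. Abramovich and Pensky (2019) and Moryoussef and Kipnis (2026) considered sparse features with several classes. Jia and Polyanskiy (2025) studied the related likelihood-free testing problem under convexity and symmetry conditions. Some of these results have exact asymptotic constants, which ours do not. To our knowledge, none characterizes the error for an arbitrary parameter set, or for an arbitrary overlapping pathway system.

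In this paper we answer both questions, up to universal constants, when the covariance is known. The answer is expressed through

$$\mathcal E(t)=\min_\pi\ \log\iint e^{t\langle\delta,\delta'\rangle}\,\pi(d\delta)\,\pi(d\delta'),$$

where $\pi$ ranges over priors on the possible centroid differences. This integral is the classical second moment used to prove that signal detection is impossible (Ingster and Suslina 2003; Addario-Berry, Broutin, Devroye and Lugosi 2010). A matching procedure is usually sought separately for each structure. Our main step is a general converse: Jensen's formula for entire functions turns the minimizing prior into a convex penalty whose shrunken centroids match the lower bound.

The paper is organized as follows. Section 2 reviews shrunken centroids and the inequalities we use. Section 3 constructs the classifiers and states the results. Section 4 applies them to particular pathway systems. All proofs are in Appendix A.

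## 2 Background

Throughout, $z,z'$ are independent standard Gaussian vectors with law $\gamma$, and $\bar\Phi=1-\Phi$. A prime on a random vector denotes an independent copy. The letters $c,C$ denote positive universal constants.

### 2.1 Nearest Shrunken Centroids with a Convex Penalty

Consider two classes $N(\mu_1,I)$ and $N(\mu_2,I)$, with sample means $\bar x_1,\bar x_2$ based on $n$ observations each. Put

$$\bar x=\tfrac12(\bar x_1+\bar x_2),\qquad y=\sqrt{n/2}\,(\bar x_1-\bar x_2)\sim N(\vartheta,I),\qquad \vartheta=\sqrt{n/2}\,(\mu_1-\mu_2).$$

A closed convex set $B\ni0$ defines the penalty $h_B(\beta)=\sup_{v\in B}\langle v,\beta\rangle$. By Moreau's decomposition,

$$\widehat\beta=\arg\min_\beta\left\{\tfrac12\|y-\beta\|^2+h_B(\beta)\right\}=y-\Pi_By,\tag{2.1}$$

where $\Pi_B$ is the projection on $B$. The rule $g_B$ assigns a new point $X$ to the nearer of the shrunken centroids $\bar x\pm\widehat\beta/\sqrt{2n}$, and tosses a coin if $\widehat\beta=0$. A cube $B$ gives NSC, and a product of balls gives gNSC.

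More generally, let $w$ be a unit or zero vector computed from $y$ and external randomization, and classify by the sign of $\langle w,X-\bar x\rangle$. Given the class, $X-\bar x$ is independent of $y$, with mean $\pm(\mu_1-\mu_2)/2$ and covariance $(1+\frac1{2n})I$. Hence the error under either class equals

$$\mathbb E\,\bar\Phi\big(\langle w,\vartheta\rangle/\sqrt{2n+1}\big).\tag{2.2}$$

### 2.2 Gaussian Inequalities

We use $\frac14e^{-q^2}\le\bar\Phi(q)\le\frac12e^{-q^2/2}$ for $q\ge0$, together with the following standard facts.

**(G1)** For closed convex sets $A_0,A_1$ of positive measure and $0<\lambda<1$ (Ehrhard 1983),
$$\Phi^{-1}\big(\gamma((1-\lambda)A_0+\lambda A_1)\big)\ge(1-\lambda)\Phi^{-1}(\gamma(A_0))+\lambda\Phi^{-1}(\gamma(A_1)).$$

**(G2)** If $f$ is $\Lambda$-Lipschitz, then $\operatorname{Var}f(z)\le\Lambda^2$. If also $\mathbb P(f(z)\ge a)\ge1/2$, then $\mathbb P(f(z)\le a-t)\le\bar\Phi(t/\Lambda)$ for $t>0$ (Borell 1975).

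**(G3)** The quadratic Wasserstein distance satisfies $W_2(Q,\gamma)^2\le2\,\mathrm{KL}(Q\|\gamma)$ (Talagrand 1996).

**(G4)** Let $y=\theta+z$, let $S$ be a fixed set of coordinates, and let $x>0$. By Lemma 8.1 of Birgé (2001), with probability at least $1-2e^{-x}$,
$$\big|\|y_S\|^2-|S|-\|\theta_S\|^2\big|\le\tfrac12\|\theta_S\|^2+2\sqrt{|S|x}+6x.$$

**(G5)** Let $Q$ be the law of $\theta+z$, with $\theta$ bounded and independent of $z$. Then $\int(dQ/d\gamma)^2d\gamma=\mathbb Ee^{\langle\theta,\theta'\rangle}$. By Jensen's inequality, the logarithm of this quantity bounds $\mathrm{KL}(Q\|\gamma)$.

## 3 Method

### 3.1 Model

We observe $n\ge1$ independent samples from each class $N(\mu_m,\Sigma)$, $m=1,\dots,M$, in $\mathbb R^d$. A new point has a uniformly distributed label. The error $\mathcal C(g)$ of a possibly randomized rule is averaged over the training data and the new point. The minimax error $\mathcal C^*$ is the infimum over all rules of the largest error on the parameter set.

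We consider two settings.

**(A1)** *Two classes, arbitrary structure.* $M=2$ and $\Sigma$ is known and positive definite. We whiten the data, so that $\Sigma=I$. For a given nonempty compact set $\Theta$, we have $\mu_1-\mu_2=a\delta$ with $\delta\in\Theta$ and $a\ge1$. The midpoint is unrestricted.

**(A2)** *Many classes, overlapping pathways.* $\Sigma=I$ in the gene coordinates, and $G_1,\dots,G_K$ are arbitrary known nonempty sets of genes. Let $\mathcal V_s$ be the set of vectors supported on a union of at most $s\ge1$ pathways. We have $\mu_m=\mu+\delta_m$ with $\mu\in\mathbb R^d$ and $\delta_m\in\mathcal V_s$, and $\|\mu_m-\mu_l\|\ge r$ for $m\ne l$.

In (A2), different classes may use different pathways, and no individual gene or pathway is required to have a minimum effect.

### 3.2 The Optimal Penalty

For $t>0$ define

$$\mathcal E_\Theta(t)=\min_{\pi}\log\mathbb E\,e^{t\langle\delta,\delta'\rangle},\qquad \Delta_\Theta(t)=\sqrt{\mathcal E_\Theta(t)/t},\tag{3.1}$$

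where $\delta\sim\pi$ and $\pi$ ranges over probability measures on $\Theta$. The minimum is attained by compactness. By (G5), the expectation is a convex quadratic function of $\pi$ and is at least one. By Jensen's inequality, $\Delta_\Theta$ is nondecreasing. Point masses show that $\Delta_\Theta(t)\le\min_\Theta\|\delta\|$.

Put $D=\mathcal E_\Theta(n/128)$, and let $\pi$ attain this minimum. Let $\theta_1,\theta_2$ be independent copies of $\sqrt n\,\delta/8$ with $\delta\sim\pi$. Define

$$\ell(y)=\log\mathbb E\exp\left\{\tfrac12\langle\theta_1+\theta_2,y\rangle-\tfrac18\|\theta_1-\theta_2\|^2\right\}-D,\tag{3.2}$$

$$A=\{y:\ell(y)\le D/2\},\qquad B=\left\{y:\mathbb P\big((y+z)/\sqrt2\in A\big)\ge\tfrac12\right\}.\tag{3.3}$$

Our classifier is $g_B$.

### 3.3 Theoretical Properties

#### 3.3.1 Two Classes

With known centroids, the Bayes error is $\bar\Phi(\|\mu_1-\mu_2\|/2)$. Our first theorem shows that learning the centroids replaces this distance by $\Delta_\Theta$.

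**Theorem 3.1.** *(Minimax Misclassification) Under (A1), for every $d$, $n$ and $\Theta$,*
$$\mathcal C^*\ge\bar\Phi\big(\sqrt2\,\Delta_\Theta(n)\big).$$
*If $\mathcal E_\Theta(n/128)\ge16$, then the set $B$ in (3.3) is closed, convex and contains the origin. At every parameter in (A1), and under either class, the error of $g_B$ is at most*
$$\bar\Phi\left(\sqrt{\frac{\mathcal E_\Theta(n/128)}{112\,n}}\right)\le\bar\Phi\left(\frac{\Delta_\Theta(n/128)}{120}\right).$$

**Remark 3.1.** Since $\Delta_{a\Theta}(t)=a\Delta_\Theta(a^2t)$, the theorem has the following consequence when $\mathcal E_\Theta(n)\ge1/10$. Any error that some classifier guarantees on $\Theta$ is guaranteed by a shrunken centroid rule on $170\,\Theta$. When $\mathcal E_\Theta(n)<1/10$, the minimax error is within $n^{-1/2}$ of $1/2$. We have not optimized the constants.

#### 3.3.2 Many Classes and Overlapping Pathways

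Let $\Theta_s$ be the set of unit vectors in $\mathcal V_s$, and put $\psi_s=\mathcal E_{\Theta_s}$. This function is 1-Lipschitz and $\psi_s(u)/u$ is nondecreasing. Expanding the exponential gives $\log(1+u^2/(2d))\le\psi_s(u)\le u$. It therefore has an inverse $\rho_s$ on $(0,\infty)$, and

$$\rho_s(D)\ge D,\qquad\rho_s(aD)\le a\rho_s(D)\quad(a\ge1).\tag{3.4}$$

Define the *coverage function*

$$N(j)=\max_{|I|\le j}\Big|\bigcup_{k\in I}G_k\Big|.$$

For a target error $\epsilon$, let $L=\log(M/\epsilon)$, and let $r_*=\inf\{r:\mathcal C^*\le\epsilon\}$ be the critical separation. We assume:

**(A3)** $0<\epsilon\le1/8$ and $2\le M\le3^{N(s)}$.

**Theorem 3.2.** *(Critical Separation) Under (A2) and (A3),*
$$c\,\frac{\rho_s(nL)}n\le r_*^2\le C\,\frac{\rho_s(nL)}n.$$
*The upper bound is attained by comparing every pair of classes with the rule of Section 3.2 for $\Theta=r\Theta_{2s}$, and returning the class that wins all its comparisons, if there is one.*

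The next theorem evaluates $\rho_s$. Put
$$J(D)=\max\{s,\lfloor s^2/D\rfloor\}.$$

**Theorem 3.3.** *(Coverage Formula) For every pathway system and every $D\ge1$,*
$$c\left\{D+\sqrt{D\,N(J(D))}\right\}\le\rho_s(D)\le C\left\{D+\log(eK)\sqrt{D\,N(J(D))}\right\}.$$
*Consequently, under (A2) and (A3), with $d_{\rm eff}=N(J(nL))$,*
$$c\left\{L+\sqrt{\frac{L\,d_{\rm eff}}n}\right\}\le r_*^2\le C\left\{L+\log(eK)\sqrt{\frac{L\,d_{\rm eff}}n}\right\}.\tag{3.5}$$

**Remark 3.2.** Both bounds on $\rho_s$ are attained. When $s=K$, the proof gives the upper bound without the logarithm. For $K$ distinct single-gene pathways and $s=D=1$, the uniform prior gives $\rho_1(1)\ge\log K$, although $N(1)=1$.

### 3.4 A Polynomial-Time Rule

Projection on the set (3.3) may be expensive, so we give a tractable alternative for (A2). Its selection step adapts the adaptive sequencing technique of Balkanski, Rubinstein and Singer (2019). That technique needs only logarithmically many rounds, which allows us to use independent data in each.

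Put $D=nL$. Choose $J(D)$ pathways greedily, each time covering as many new genes as possible, and stop early if none can be added. Let $U$ be their union. Set

$$R=\sqrt{D|U|},\qquad T=\lfloor\log_2K\rfloor+1,\qquad x=\log(20TK^2M/\epsilon),\qquad\tau=48xR/s.$$

For each pair of classes, proceed as follows.

1. Split $y$ into independent vectors $y^{(0)}\sim N(\vartheta/\sqrt2,I)$ and $y^{(1)},\dots,y^{(T)}\sim N(\vartheta/\sqrt{2T},I)$. This is done by applying an orthogonal matrix to $y$ and $T$ simulated standard Gaussian vectors.
2. Start with $S=U$ and $\mathcal K=\{1,\dots,K\}$.
3. For $t=1,\dots,T$, list $\mathcal K$ in uniformly random order $k_1,k_2,\dots$, and define
$$S_i=S\cup G_{k_1}\cup\dots\cup G_{k_i},\qquad\mathcal K_i=\big\{k\in\mathcal K:\|y^{(t)}_{G_k\setminus S_i}\|^2-|G_k\setminus S_i|\ge\tau\big\}.$$
Replace $(S,\mathcal K)$ by $(S_i,\mathcal K_i)$ for the first $i\ge0$ with $|\mathcal K_i|\le|\mathcal K|/2$.
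4. Compare the two classes by the sign of $\langle y^{(0)}_S,X-\bar x\rangle$.

Return the class that wins all its comparisons, or an arbitrary class if there is none.

**Theorem 3.4.** *(Efficient Classification) Assume (A2) and $0<\epsilon\le1/8$. The rule above uses a number of arithmetic operations and random draws polynomial in $n,d,K,M$. Its error is at most $\epsilon$ whenever*
$$r^2\ge C\left\{L+\log(eK)\log(KM/\epsilon)\sqrt{L\,d_{\rm eff}/n}\right\}.$$

## 4 Application

### 4.1 When Do Pathways Help?

Assume (A2) and (A3), and ignore logarithmic factors in $K$ and $d$. Formula (3.5) gives $r_*^2\approx L+\sqrt{Ld_{\rm eff}/n}$. With $J=J(nL)$, some examples are:

| Pathway system | $d_{\rm eff}$ |
|---|---|
| One pathway containing all genes | $d$ |
| Single genes | $\min(J,d)$ |
| $K$ disjoint pathways of size $b$ | $b\min(J,K)$ |
| A common core of $h$ genes, plus $b$ private genes per pathway | $h+b\min(J,K)$ |

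Suppose $s\le nL$, so that $d_{\rm eff}=N(s)$. Compare with an analyst who knows only that each class alters at most $N(s)$ genes. If $N(s)\le nL$, both need $r^2\approx L$, and pathways can save only logarithmic factors. If $N(s)>nL$, knowing the pathways reduces $r_*^2$ by the factor

$$\min\left\{\sqrt{N(s)/(nL)},\ \sqrt{d/N(s)}\right\}.$$

In this regime, pathways give a large gain when the active genes far outnumber $nL$ but remain a small part of all genes.

### 4.2 Concerted Signals

Suppose that two classes differ by a shift of size $a$ in every gene of one unknown pathway. Then

$$\mathcal E_\Theta(t)=\log\min_{p\ge0,\ \sum_k p_k=1}\ \sum_{k,l}p_kp_l\exp\big(ta^2|G_k\cap G_l|\big).$$

Both bounds of Theorem 3.1 thus come from a convex quadratic program in $K$ variables. They depend only on the pairwise intersection sizes.

### 4.3 The Effect of Copying Genes

Copying each gene into every pathway that contains it can fail even with known centroids. Take genes $0,\dots,K$, pathways $G_k=\{0,k\}$, $\Sigma=I$ and $\mu_1-\mu_2=r(1,\dots,1)/\sqrt{K+1}$.

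With equal weights, gNSC shrinks all pathways by the same factor. For every threshold, its direction is therefore zero or proportional to $(K,1,\dots,1)$. Its error is at least $\bar\Phi(r/\sqrt{K+1})$, which tends to $1/2$ as $K$ grows, while the Bayes error stays at $\bar\Phi(r/2)$. The rule of Section 3.4 counts each selected gene once.

Estimated covariances, unequal class sizes and adaptation to an unknown $\Theta$ or $s$ are not covered by our results.

## References

Abramovich, F., and Pensky, M. (2019), "Classification with many classes: challenges and pluses," *Journal of Multivariate Analysis*, 174.

Addario-Berry, L., Broutin, N., Devroye, L., and Lugosi, G. (2010), "On combinatorial testing problems," *The Annals of Statistics*, 38.

Balkanski, E., Rubinstein, A., and Singer, Y. (2019), "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," *Proceedings of STOC*.

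Bargmann, V. (1961), "On a Hilbert space of analytic functions and an associated integral transform," *Communications on Pure and Applied Mathematics*, 14.

Bickel, P., and Levina, E. (2004), "Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations," *Bernoulli*, 10.

Birgé, L. (2001), "An alternative point of view on Lepski's method," in *State of the Art in Probability and Statistics*, IMS.

Borell, C. (1975), "The Brunn–Minkowski inequality in Gauss space," *Inventiones Mathematicae*, 30.

Cohen, J., Rosenfeld, E., and Kolter, Z. (2019), "Certified adversarial robustness via randomized smoothing," *Proceedings of ICML*.

Ehrhard, A. (1983), "Symétrisation dans l'espace de Gauss," *Mathematica Scandinavica*, 53.

Fan, J., and Fan, Y. (2008), "High dimensional classification using features annealed independence rules," *The Annals of Statistics*, 36.

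Hall, P., and Pham, T. (2010), "Optimal properties of centroid-based classifiers for very high-dimensional data," *The Annals of Statistics*, 38.

Ingster, Y., Pouet, C., and Tsybakov, A. (2009), "Classification of sparse high-dimensional vectors," *Philosophical Transactions of the Royal Society A*, 367.

Ingster, Y., and Suslina, I. (2003), *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer.

Jia, Z., and Polyanskiy, Y. (2025), "Gaussian sequence model: sample complexities of testing, estimation and LFHT," preprint.

Jin, J. (2009), "Impossibility of successful classification when useful features are rare and weak," *Proceedings of the National Academy of Sciences*, 106.

Moryoussef, G., and Kipnis, A. (2026), "Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding," arXiv:2611.02255.

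Pavlenko, T., Stepanova, N., and Thompson, L. (2022), "Adaptive threshold-based classification of sparse high-dimensional data," *Electronic Journal of Statistics*, 16.

Talagrand, M. (1996), "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, 6.

Tibshirani, R., Hastie, T., Narasimhan, B., and Chu, G. (2002), "Diagnosis of multiple cancer types by shrunken centroids of gene expression," *Proceedings of the National Academy of Sciences*, 99.

Yang, J., Han, F., Irizarry, R., and Liu, H. (2014), "Context aware group nearest shrunken centroids in large-scale genomic studies," *Proceedings of AISTATS*.

Yang, Y., and Barron, A. (1999), "Information-theoretic determination of minimax rates of convergence," *The Annals of Statistics*, 27.

## Appendix A: Proofs

### A.1 The Upper Bound in Theorem 3.1

Use the notation of Section 3.2, assume $D\ge16$, and put $\Theta_0=(\sqrt n/8)\Theta$. We show that $\ell$ separates signal from noise in mean, then that $A$ separates them in probability, and finally that $B$ separates them in distance.

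The first step represents the second moment as the norm of an entire function, as in Bargmann (1961).

**Lemma A.1.** *The function $\ell$ is convex, $\mathbb Ee^{\ell(z)}=1$, and $\mathbb E\ell(\theta+z)\ge D$ for every $\theta\in\Theta_0$.*

*Proof.* Convexity holds because $\ell$ is a log-Laplace transform. Also,
$$\mathbb Ee^{\ell(z)+D}=\mathbb E\exp\left\{\tfrac18\|\theta_1+\theta_2\|^2-\tfrac18\|\theta_1-\theta_2\|^2\right\}=\mathbb Ee^{\langle\theta_1,\theta_2\rangle/2}=e^D.$$

For $\zeta\in\mathbb C^d$ let $F(\zeta)=\mathbb E\exp(\theta_1^T\zeta/2)$, which is entire. The law of $\theta_1$ minimizes $\mathbb Ee^{\langle\theta_1,\theta_2\rangle/2}$ among laws on $\Theta_0$. Differentiating in the direction of a point mass at $\theta$ gives
$$F(\theta)\ge e^D\qquad(\theta\in\Theta_0).\tag{A.1}$$

Expanding the square and integrating over $z'$ shows that, for real $y$,
$$e^{\ell(y)+D}=\mathbb E|F(y+iz')|^2.\tag{A.2}$$

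Put $Z=z+iz'$. For fixed $Z$, Jensen's formula for the entire function $\lambda\mapsto F(\theta+\lambda Z)$ gives
$$\frac1{2\pi}\int_0^{2\pi}\log|F(\theta+e^{i\varphi}Z)|\,d\varphi\ge\log F(\theta).$$
The vector $e^{i\varphi}Z$ has the same law as $Z$. The positive part of $\log|F|$ grows at most linearly, so we may take expectations and obtain $\mathbb E\log|F(\theta+Z)|\ge\log F(\theta)$. By (A.2), concavity of the logarithm, and (A.1),
$$\mathbb E\ell(\theta+z)+D\ge2\,\mathbb E\log|F(\theta+Z)|\ge2D.\qquad\square$$

For $x\ge8$ define $q(x)>0$ by $\bar\Phi(q(x))=e^{-x}$. Then $q(x)^2\ge x-\log4$.

**Lemma A.2.** *We have $\mathbb P(z\notin A)\le e^{-D/2}$. For all $\theta\in\Theta_0$ and $a\ge4$, we have $\mathbb P(a\theta+z\in A)\le e^{-D/2}$.*

*Proof.* Let $A_x=\{\ell\le x\}$ for $x\ge D/2$. Markov's inequality gives $\gamma(A_x)\ge1-e^{-x}=\Phi(q(x))$, which includes the first claim.

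Suppose the second claim fails for some $\theta$ and $a$. Then $\gamma(A_x-a\theta)\ge e^{-x}=\Phi(-q(x))$ for every $x\ge D/2$. By convexity,
$$A_x-\theta=(1-1/a)A_x+(1/a)(A_x-a\theta).$$
Hence (G1) yields $\gamma(A_x-\theta)\ge\Phi((1-2/a)q(x))\ge\Phi(q(x)/2)$. It follows that
$$\mathbb P(\ell(\theta+z)>x)\le\tfrac12e^{-q(x)^2/8}\le e^{-x/8}.$$
Integrating gives $\mathbb E\ell(\theta+z)\le D/2+8e^{-D/16}<D$, contradicting Lemma A.1. $\square$

The passage from $A$ to $B$ is the smoothing device of Cohen, Rosenfeld and Kolter (2019). Write $f(y)=\operatorname{dist}(y,B)$.

**Lemma A.3.** *The set $B$ is closed, convex and contains $0$. At every parameter in (A1),*
$$\mathbb Ef(z)\le0.4,\qquad\mathbb Ef(\vartheta+z)\ge q(D/2).$$

*Proof.* Let $p(y)=\gamma(\sqrt2A-y)$, so that $B=\{p\ge1/2\}$. This set is closed by continuity and convex by (G1). Since $\mathbb E[1-p(z)]\le e^{-D/2}$, we have $\gamma(B)\ge1-2e^{-D/2}>1/2$. Thus $0\in B$, and (G2) gives $\mathbb Ef(z)\le\int_0^\infty\bar\Phi(t)\,dt<0.4$.

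By the Neyman–Pearson lemma, translating a set of Gaussian measure at least $1/2$ by a vector $v$ leaves measure at least $\bar\Phi(\|v\|)$. Comparing $y$ with $\Pi_By$ gives $p(y)\ge\bar\Phi(f(y))$.

Under (A1), $\vartheta=\sqrt2\,a\theta$ for some $\theta\in\Theta_0$ and $a\ge4$. Since $\bar\Phi$ is convex on $[0,\infty)$,
$$\bar\Phi\big(\mathbb Ef(\vartheta+z)\big)\le\mathbb Ep(\vartheta+z)=\mathbb P(a\theta+z\in A)\le e^{-D/2}.\qquad\square$$

We now bound the error. Write $y=\vartheta+z$, and let $w=\widehat\beta/\|\widehat\beta\|$, with $w=0$ if $\widehat\beta=0$. By (2.1), $w$ is a subgradient of the convex function $f$ at $y$. Therefore
$$\langle w,\vartheta\rangle\ge\Xi:=f(\vartheta+z)-f(z).$$
Let $\sigma=\sqrt{2n+1}\ge\sqrt3$, and let $\eta$ be an independent standard normal variable. By (2.2), the error is at most $\mathbb P(\Xi+\sigma\eta\le0)$.

The variable $\Xi$ is 2-Lipschitz in $z$, so $\operatorname{Var}\Xi\le4$. Taylor's formula, with $|\Phi''|\le1/4$, gives
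$$\mathbb P(\Xi+\sigma\eta\le\mathbb E\Xi-1)=\mathbb E\,\bar\Phi\left(\frac{1+\Xi-\mathbb E\Xi}\sigma\right)\le\bar\Phi\left(\frac1\sigma\right)+\frac1{2\sigma^2}\le\frac12-\frac1{3\sigma}+\frac1{2\sigma^2}\le\frac12.$$
By Lemma A.3 and $D\ge16$,
$$\mathbb E\Xi-1\ge\sqrt{D/2-\log4}-1.4\ge\sqrt D/4.$$
Finally, $\Xi+\sigma\eta$ is Lipschitz in $(z,\eta)$ with constant $\sqrt{2n+5}\le\sqrt{7n}$. Thus (G2) bounds the error by $\bar\Phi(\sqrt{D/(112n)})$. The second form of the bound follows from $112\cdot128<120^2$. $\square$

### A.2 The Lower Bound in Theorem 3.1

We use the chain rule for predictive distributions, as in Yang and Barron (1999).

**Lemma A.4.** *Let $\beta$ be a bounded random vector. Given $\beta$, let $\xi_1,\xi_2,\dots$ be independent $N(\beta,I)$. Let $H_j$ be the Kullback–Leibler divergence of the law of $(\xi_1,\dots,\xi_j)$ from $\gamma^{\otimes j}$. Then $H_j\le\log\mathbb Ee^{j\langle\beta,\beta'\rangle}$, and the increments $H_{j+1}-H_j$ are nonnegative and nondecreasing.*

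*Proof.* The first claim is (G5). The increment is the expected divergence from $\gamma$ of the law of $\xi_{j+1}$ given its predecessors. By convexity, dropping one conditioning variable cannot increase it. By exchangeability, doing so gives the preceding increment. $\square$

Draw $\delta$ from a minimizer for $\mathcal E_\Theta(n)$, and put $\mu_1=-\mu_2=\beta=\delta/2$. After changing the signs of the second class, the training data are $\xi_1,\dots,\xi_{2n}$. Let $Q$ be the conditional law of $(\xi_{2n+1}+\xi_{2n+2})/\sqrt2$ given these data. Data processing and Lemma A.4 give
$$\mathbb E\,\mathrm{KL}(Q\|\gamma)\le H_{2n+2}-H_{2n}\le H_{4n}/n\le\Delta_\Theta(n)^2.$$

Condition on the training data. Under class $m$, the vector $\sqrt2X$ has the law of $V_m+z$, where $V_1\sim Q$, $-V_2\sim Q$, and $z$ is independent of both. By (G3) and the symmetry of $\gamma$, we can couple $V_1,V_2$ so that
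$$\mathbb E\|V_1-V_2\|\le2\sqrt{2\,\mathrm{KL}(Q\|\gamma)}.$$
Even a rule that knows $(V_1,V_2)$ has conditional error at least $\bar\Phi(\|V_1-V_2\|/2)$. Average over the coupling and the training data. Convexity of $\bar\Phi$ on $[0,\infty)$ and concavity of the square root give the bound $\bar\Phi(\sqrt2\,\Delta_\Theta(n))$. $\square$

### A.3 Proof of Theorem 3.2

**Lemma A.5.** *Let $\theta$ be a bounded random vector. Suppose that, almost surely, $\|\theta_S\|^2\ge u>0$ for some union $S$ of at most $s$ pathways. Then*
$$\psi_s(u)\le\log\mathbb E\prod_j\cosh(\theta_j\theta'_j).$$
*In particular, $\psi_s(u)\le\psi_{2s}(2u)$.*

*Proof.* Restrict $\theta$ to $S$, scale it down to norm $\sqrt u$, and give its coordinates independent random signs. The result is $\sqrt u\,v$ with $v\in\Theta_s$. Averaging over the signs gives $\mathbb Ee^{u\langle v,v'\rangle}\le\mathbb E\prod_j\cosh(\theta_j\theta_j')$.

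For the second claim, convexity lets us choose a minimizing prior for $\psi_{2s}(2u)$ that is invariant under coordinate sign changes. Let $\theta$ be $\sqrt{2u}$ times a draw from it. Some $s$ pathways carry at least half of $\|\theta\|^2$, and $\mathbb E\prod_j\cosh(\theta_j\theta_j')=\mathbb Ee^{\langle\theta,\theta'\rangle}$. $\square$

*Upper bound.* Suppose $nr^2\ge256\,\rho_s(224nL)$. By (3.4), this holds when $nr^2\ge C\rho_s(nL)$. Every centroid difference lies in $\mathcal V_{2s}$ and has norm at least $r$. Moreover,
$$\mathcal E_{r\Theta_{2s}}(n/128)=\psi_{2s}(nr^2/128)\ge\psi_s(nr^2/256)\ge224nL\ge16.$$
By Theorem 3.1, the true class loses any given comparison with probability at most $\bar\Phi(\sqrt{2L})\le\epsilon/M$. A union bound finishes the proof.

*Lower bound.* Put $u=\rho_s(nL)$ and $r^2=u/(400n)$. Since $\mathcal C^*$ is nonincreasing in $r$, it suffices to show that $\mathcal C^*>\epsilon$.

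First suppose $\epsilon\le M^{-3}$. Give classes 1 and 2 the prior of Section A.2 for $\Theta=r\Theta_s$. Fix the other centroids far from the origin and from each other, on one coordinate axis contained in $\mathcal V_s$. Since $\Delta_\Theta(n)^2=\psi_s(u/400)/n\le L/400$,
$$\mathcal C^*\ge\frac2M\,\bar\Phi\big(\sqrt{L/200}\big)\ge\frac{e^{-L/200}}{2M}\ge\epsilon^{2/3+1/150}>\epsilon.$$

Now suppose $\epsilon>M^{-3}$. Then $M\ge3$ and $L\le4\log M$. For any prior on the centroids, Fano's inequality bounds the average error below by
$$1-\frac{\mathcal I+\log2}{\log M}\ge0.36-\frac{\mathcal I}{\log M},\tag{A.3}$$
where $\mathcal I$ is the mutual information between the new point and its label, given the training data. It is at most the expected divergence from $\gamma$ of the law of the new point given its label and the training data.

If $u\le4nL$, then $r^2\le0.04\log M$. The set $\mathcal V_s$ contains a subspace of dimension $N(s)$. By a volume comparison, its ball of radius $3r$ contains at least $3^{N(s)}\ge M$ points at mutual distances at least $r$. Use $M$ of them as centroids. Then $\mathcal I\le9r^2/2\le0.18\log M$, and (A.3) exceeds $1/8$.

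If $u>4nL$, draw $v_1,\dots,v_M$ independently from a minimizer for $\psi_s(u)$, and put $\mu_m=2rv_m$. By Markov's inequality,
$$\mathbb P(\|\mu_m-\mu_l\|<r)=\mathbb P(\langle v_m,v_l\rangle>7/8)\le e^{nL-7u/8}\le(\epsilon/M)^2.$$
So (A2) fails with probability at most $1/128$. Lemma A.4, applied with $\beta=2rv_1$, and Jensen's inequality give
$$\mathcal I\le H_{n+1}-H_n\le\frac{H_{2n}}n\le\frac1n\log\mathbb Ee^{(u/50)\langle v_1,v_2\rangle}\le\frac L{50}\le0.08\log M.$$
Hence $\mathcal C^*\ge0.28-1/128>1/8$. $\square$

### A.4 Proof of Theorem 3.3

Write $J=J(D)$, and note that $J\ge s$ and $J\ge s^2/(2D)$. Run $J$ steps of greedy coverage. Let $P_i$ be the set of new genes at step $i$, and put
$$b_i=|P_i|,\qquad U=\bigcup_iP_i,\qquad b=\max_k|G_k\setminus U|.$$
Every step adds at least $b$ genes, so $Jb\le|U|$. Therefore
$$|U|\le N(J)\le|U|+Jb\le2|U|,\qquad sb\le|U|,\qquad s\sqrt b\le\sqrt{2D|U|}.\tag{A.4}$$

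*Lower bound.* Suppose first that $D\ge64$. Put $\alpha=\frac12\sqrt{D/|U|}$. Activate the nonempty sets $P_i$ independently, with probabilities $p_i=\min\{1,\alpha\sqrt{b_i}\}$. Let $\theta_j=\sqrt{\alpha/p_i}$ on an active $P_i$, and let $\theta_j=0$ elsewhere. Then
$$\mathbb E\|\theta\|^2=\tfrac12\sqrt{D|U|},\qquad\operatorname{Var}\|\theta\|^2=\sum_{i:\,p_i<1}p_i(1-p_i)b_i\le|U|.$$
By Chebyshev's inequality, $\|\theta\|^2\ge\frac14\sqrt{D|U|}$ with probability at least $3/4$.

If $J=s$, at most $s$ sets are active. Otherwise $J\le s^2/D$, and the expected number of active sets is at most $\alpha\sqrt{J|U|}\le s/2$. In both cases, the event
$$\left\{\theta\in\mathcal V_s,\ \|\theta\|^2\ge\tfrac14\sqrt{D|U|}\right\}$$
has probability at least $1/4$.

Using $\cosh t\le e^{t^2/2}$,
$$\mathbb E\prod_j\cosh(\theta_j\theta'_j)\le\prod_i\left[1+p_i^2\left(e^{b_i\alpha^2/(2p_i^2)}-1\right)\right]\le\prod_ie^{\alpha^2b_i}=e^{D/4}.$$
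The middle inequality holds because either $p_i=1$ or $p_i^2=\alpha^2b_i$. Conditioning both copies on the event above multiplies the bound by at most 16. Lemma A.5 then gives $\psi_s(\frac14\sqrt{D|U|})\le D$. By (A.4), $\rho_s(D)\ge c\sqrt{DN(J)}$.

For $1\le D<64$, apply this result to $64D$. We have $\rho_s(D)\ge\rho_s(64D)/64$ and $J(D)\le128J(64D)$, and $N$ is subadditive. The same bound follows with a smaller constant. Combining it with $\rho_s(D)\ge D$ proves the lower bound.

*Upper bound.* Form a list consisting of $U$ and all nonempty sets $(G_{k_1}\cup\dots\cup G_{k_s})\setminus U$, with repeated indices allowed. There are at most $K^s$ sets of the second kind. Put $x_U=D+3$, put $x_S=D+3+s\log K$ for the other sets, and let $\kappa_S=2\sqrt{|S|x_S}+6x_S$.

A set of the second kind has $|S|\le sb$, and exists only if $b\ge1$. Hence (A.4) gives
$$u:=9\max_S\kappa_S\le C\left\{D+\log(eK)\sqrt{D|U|}\right\}.$$

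Let $\mathcal R$ be the set of $y$ such that $\|y_S\|^2-|S|>\kappa_S$ for some listed $S$. By (G4), $\gamma(\mathcal R)\le4e^{-D-3}$. If $\theta\in\mathcal V_s$ and $\|\theta\|^2=u$, then some listed $S$ has $\|\theta_S\|^2\ge u/2>4\kappa_S$. By (G4) again, $\mathbb P(\theta+z\in\mathcal R)\ge0.9$.

For every prior on $\Theta_s$, (G5) and the Cauchy–Schwarz inequality now give
$$\mathbb Ee^{u\langle v,v'\rangle}\ge\frac{0.81}{4e^{-D-3}}\ge e^D.$$
Thus $\rho_s(D)\le u$. Formula (3.5) follows from Theorem 3.2. $\square$

### A.5 Proof of Theorem 3.4

Each round examines at most $K(K+1)$ sets of genes, which gives the running time. Each round also at least halves $\mathcal K$, so $\mathcal K$ is empty at the end.

Fix a pair of classes, one of which is the true class. We show that their comparison errs with probability at most $\epsilon/M$. We have $\vartheta\in\mathcal V_{2s}$, and for large enough $C$ the hypothesis gives
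$$\|\vartheta\|^2\ge C_1(D+TxR),\qquad C_1=2400.\tag{A.5}$$
Put $e(V)=\|\vartheta_V\|^2/(2T)$, and define $b$ as in Section A.4.

*Accuracy of the statistics.* In round $t$, consider the sets $V=G_k\setminus S_i$ for all prefixes of the random order. They are independent of $y^{(t)}$ and have at most $b$ elements. If $b\ge1$, then (A.4) gives $2\sqrt{bx}+6x\le8x\sqrt b\le\tau/4$. If $b=0$, all these sets are empty. By (G4), outside an event of probability $4TK^2e^{-x}=\epsilon/(5M)$, every such set in every round satisfies
$$\big|\|y_V^{(t)}\|^2-|V|-e(V)\big|\le e(V)/2+\tau/4.\tag{A.6}$$
Under (A.6), a set that passes the threshold has $e(V)\ge\tau/2$, and a set that fails has $e(V)\le5\tau/2$.

*Retained signal.* Every pathway eventually fails the threshold, and $S$ only grows. Under (A.6), the final set therefore satisfies
$$\|\vartheta_{S^c}\|^2\le2T\cdot2s\cdot\tfrac52\tau=480TxR\le\|\vartheta\|^2/5.$$

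*Number of retained genes.* Call the addition of $G_{k_{i+1}}$ a success if $k_{i+1}\in\mathcal K_i$. Before a round stops, $\mathcal K_i$ contains more than half of $\mathcal K$ and none of $k_1,\dots,k_i$. Given the vectors $y^{(t)}$ and the earlier additions, each addition is thus a success with probability at least $1/2$.

Under (A.6), each success increases $e(S)$ by at least $\tau/2$, so there are at most $h=\|\vartheta\|^2/(T\tau)$ successes. By binomial domination and Hoeffding's inequality, the probability that (A.6) holds and more than $\lceil4h+8x\rceil$ pathways are added is at most $e^{-x}$. Outside these events, (A.4) and (A.5) give
$$|S|\le|U|+b(4h+9x)\le\frac{10xR^2+R\|\vartheta\|^2}D\le\frac{11\|\vartheta\|^4}{C_1D}.$$

*Classification.* The vector $y^{(0)}$ is independent of $S$. Since $R\ge1$, (A.5) gives $\|\vartheta\|^2\ge C_1x$. Outside a further event of probability $2e^{-x}$,
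$$\langle y_S^{(0)},\vartheta\rangle\ge\frac{\|\vartheta_S\|^2}{\sqrt2}-\|\vartheta\|\sqrt{2x}\ge\frac{\|\vartheta\|^2}4$$
and
$$\|y_S^{(0)}\|\le\frac{\|\vartheta\|}{\sqrt2}+\sqrt{|S|}+\sqrt{2x}\le\frac{5\|\vartheta\|^2}{\sqrt{C_1D}}.$$
The direction $w=y_S^{(0)}/\|y_S^{(0)}\|$ then satisfies $\langle w,\vartheta\rangle\ge\sqrt{C_1D}/20=\sqrt{6nL}$. As in (2.2), the conditional error is at most $\bar\Phi(\sqrt{2L})\le\epsilon/(2M)$.

The total error of this comparison is at most $(\frac12+\frac15+\frac3{20})\,\epsilon/M<\epsilon/M$. A union bound over the competing classes completes the proof. $\square$
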